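\documentclass[reprint,aps,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The quantum memory needed to beat the standard quantum limit for trajectory averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows estimate averages along a run of $N$ history-dependent channels with error of order $N^{-1/2}$. For a fixed Hamiltonian, coherent control does quadratically better without ancillas. We ask when this advantage extends to averages along a run. For arbitrary sequences of qubit rotations it does not, even with unlimited memory. We then consider one run, of duration $T$, of a Hamiltonian with $K$ bounded, drifting coefficients. Every protocol that holds $o(K\log T)$ qubits estimates their time averages with worst-case root-mean-square error at least $T^{-1/2-o(1)}$, whatever its control and classical memory. For local Pauli Hamiltonians and sufficiently fast noiseless control, we construct a protocol with $(\frac14+o(1))K\log_2T$ qubits that reaches the Heisenberg error $\mathcal O(1/T)$, even when the coefficients depend arbitrarily on earlier settings and outcomes. In this setting, every polynomial improvement on the standard quantum limit costs $\Theta(K\log T)$ qubits.
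\end{abstract}
\maketitle

\section{Introduction}

A device whose parameters drift has no single state or channel to be learned, but it still has a well-defined average over a given run. Zambrano recently showed that classical shadows~\cite{huang2020} estimate such trajectory averages with error $\mathcal O(N^{-1/2})$ after $N$ rounds, even if each round depends on the whole experimental history~\cite{zambrano}. The result covers channels as well as states, and a similar one holds for full tomography~\cite{zambrano2}. The rate is the same as that of shadows on identical rounds.

For unitary dynamics, however, shadows are not the best method available on identical rounds. A constant frequency can be estimated in total time $T$ at the Heisenberg limit $1/T$ with one qubit~\cite{higgins}, and so can the coefficients of a local Hamiltonian, with no ancillas~\cite{htfs}. These protocols combine experiments of very different durations, using the short ones to decide how many times the phase has wrapped in the long ones. Under drift, different experiments see different parameters, and this inference fails.

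Two questions follow: \emph{can a trajectory average be estimated beyond the standard quantum limit $T^{-1/2}$, and which resource does this require?}

We first show that the $N^{-1/2}$ rate of Ref.~\cite{zambrano} is optimal for arbitrary sequences of qubit rotations, among all protocols. We then let the rounds be short slices of a continuous evolution with $K$ bounded coefficients, and find that the answer depends on quantum memory. With $o(K\log T)$ qubits, the worst-case error is at least $T^{-1/2-o(1)}$. This holds with arbitrarily fast control and free classical memory, and for trajectories fixed in advance. Conversely, for local Pauli Hamiltonians and fast enough noiseless control, about $\frac14\log_2T$ qubits per coefficient give error $\mathcal O(1/T)$ against every history-dependent source. At least $\frac1{55}\log_2T$ qubits per coefficient are necessary for this error when $T$ is large.

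The lower bound does not come from the cost of storing the answer, which can be kept classically. A small total error requires the errors made at different times to cancel. We show that cancellation on each time scale needs its own share of information between past and future, and that the quantum memory limits the sum of these shares.

Several earlier results are close to ours. Cascades of atomic ensembles~\cite{rosenband,borregaard} and weak measurements~\cite{direkci} extend the range over which a phase can be followed. Our protocol uses both ideas, and its error falls with the fourth power of a dimension, as does the phase diffusion of the laser model of Baker \emph{et al.}~\cite{baker}. Koor and Rebentrost obtain Heisenberg scaling under stochastic drift that is small relative to the target precision~\cite{koor}, whereas we allow drift of order one. Known limits on phase tracking and clocks are expressed through photon flux or the Fisher information of the probes~\cite{berry,fraas}. The quantum stopwatch of Yang, Chiribella, and Hayashi adds durations in a memory of logarithmic size, and their lower bound concerns a parameter stored entirely in that memory~\cite{stopwatch}. We know of no earlier memory lower bound for trajectory averages that allows an unlimited classical record and arbitrary feedback control.

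Our proof adapts Rioul's transport argument for the entropy power inequality~\cite{rioul} to dependent summands; other such extensions appear in Refs.~\cite{johnson,madiman}. It also uses a Cantor-type division into blocks, familiar from the study of mixing sequences~\cite{merlevede}. Adding information costs over scales is similar in spirit to the streaming lower bound for the coin problem~\cite{braverman}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} gives the lower bounds and Sec.~\ref{sec:protocol} the protocol. Section~\ref{sec:cost} combines them for many-body systems, and Sec.~\ref{sec:discussion} lists what remains open. The proofs are in the appendices.

\section{Control and estimation framework}
\label{sec:model}

\subsection{History-dependent dynamics}

A run has integer duration $T$ and consists of $N=T/\Delta$ rounds, where $1/\Delta$ is an integer. In round $t$, an $n$-qubit system evolves for time $\Delta$ under
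\begin{align}
 H_t=\sum_{a=1}^K\lambda_{t,a}P_a,\qquad |\lambda_{t,a}|\leq1,
\end{align}
where the $P_a$ are known Hermitian operators of norm at most one. The coefficients are predictable in the sense of Ref.~\cite{zambrano}. They may be any function of a private random seed and of all settings and outcomes from earlier rounds. We call this function the source. The run cannot be replayed, and the targets are
\begin{align}
 \bar\lambda_a=\frac1N\sum_{t=1}^N\lambda_{t,a}.
\end{align}

These are short-round limits of the channel averages in Ref.~\cite{zambrano}. For example, if $H_t=\lambda_tZ$, the input $|+\rangle$ gives the output expectation $\langle Y\rangle=\sin(2\Delta\lambda_t)$. Its trajectory average, divided by $2\Delta$, differs from $\bar\lambda$ by $\mathcal O(\Delta^2)$.

\subsection{Protocols and quantum memory}

A protocol holds $m$ qubits, including the $n$ qubits of the system. Before and after each evolution it may apply any quantum instrument to them, chosen using its earlier data and classical randomness. Instruments are instantaneous and noiseless, and workspace used only within an instrument is not counted. All settings and outcomes are kept in a classical record $R$ of unlimited size, from which the estimates $\hat\lambda_a$ are computed.

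The error of a protocol is the largest value of $[\E(\hat\lambda_a-\bar\lambda_a)^2]^{1/2}$ over sources and indices $a$.

\section{Limits on estimating trajectory averages}
\label{sec:lower}

\subsection{Arbitrary rotations}

If each round can rotate a qubit by a large angle, no amount of memory improves the scaling of classical shadows.

\begin{proposition}
\label{prop:rotations}
Suppose that each of the channels $e^{-i\theta_tZ/2}$, $t=1,\ldots,N$, can be used once. For every protocol, with unlimited quantum memory, there is a fixed sequence of angles on which its estimate of $\frac1N\sum_t\sin\theta_t$ has mean squared error at least $1/(4N)$.
\end{proposition}

The proof is in App.~\ref{app:rotations}. To improve on the rate, we must therefore use the fact that a bounded Hamiltonian changes the state little in a short round.

\subsection{Bounded quantum memory}

Short rounds alone do not suffice. Define the increasing function
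\begin{align}
 \xi(\beta)=\inf_{p\in\{1,2,\ldots\}}
 \Big[2^{-p}+(2p+9)\beta+\sqrt{3(p+3)\beta}\Big].
 \label{eq:xi}
\end{align}
Taking $2^{-p}\approx\sqrt\beta$ gives $\xi(\beta)=\mathcal O(\sqrt{\beta\log(1/\beta)})$ as $\beta\to0$. Taking $p=3$ gives $\xi(1/55)<0.97$.

\begin{theorem}
\label{thm:lower}
Let $\tau\geq1$ be an integer with $J=\lfloor T/\tau\rfloor\geq2$. Consider trajectories fixed in advance that are constant on successive intervals of length $\tau$ and satisfy $|\lambda_{t,a}|\leq1/\tau$. For any round length $\Delta$ and any protocol with $m$ qubits, set
\begin{align}
 \xi=\xi\!\left(\frac{m}{K\log_2J}\right).
\end{align}
Then, for some such trajectory and some $a$,
\begin{align}
 \E(\hat\lambda_a-\bar\lambda_a)^2\geq\frac{J^{1-\xi}}{615\,T^2}.
 \label{eq:lower-mse}
\end{align}
If the protocol gives $|\hat\lambda_a-\bar\lambda_a|\leq\epsilon$ with probability at least $1-\delta$ for each such trajectory and each $a$, where $\epsilon\geq1/T$ and $\delta\leq1/2$, then
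\begin{align}
 \epsilon\geq\frac{J^{(1-\xi)/2-2\delta}}{48\,T}.
 \label{eq:lower-prob}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:lower}. With $\tau=1$ and $m=o(K\log T)$, the error is at least $T^{-1/2-o(1)}$. The same holds for every fixed $\tau$, so drift of any fixed amplitude eventually has this effect. Equation~\eqref{eq:lower-prob} shows that the loss of Heisenberg scaling is not caused by rare failures: it occurs at every fixed confidence above $3/4$.

For the proof, we draw independent phases for the $J$ intervals and condition on the final record. Each phase then retains a constant amount of uncertainty, and the phases before and after any time share at most $m$ bits. If they were independent, doubling the length of a block would double the variance of its sum. We prove an entropic version of this statement with a correction for dependence. The corrections at the $\log_2J$ scales are controlled by disjoint parts of the same $m$ bits, up to a bounded overlap.

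\section{Reaching the Heisenberg limit}
\label{sec:protocol}

We call $H_t$ a local Pauli Hamiltonian if the $P_a$ are distinct nonidentity Pauli strings of weight at most $k$, and each qubit belongs to at least one and at most $\ell$ terms.

\begin{theorem}
\label{thm:upper}
For local Pauli Hamiltonians there is a constant $C=C(k,\ell)$ with the following property. Let $T\geq2$, let $d\geq C\log^2T$ be an integer, and let $\Delta\leq K^{-2}T^{-5}$. Then a protocol with
\begin{align}
 m\leq K(\log_2d+\log_2\log_2T+C)
\end{align}
qubits satisfies, for every history-dependent source and every $a$,
\begin{align}
 \E(\hat\lambda_a-\bar\lambda_a)^2
 \leq C\left(\frac1{T^2}+\frac{\log^4T}{d^4\,T}\right).
 \label{eq:upper}
\end{align}
\end{theorem}

We describe the protocol here and analyze it in App.~\ref{app:upper}.

\subsection{Transferring the signal to rotors}

A rotor has momentum states $|\mu\rangle$, $\mu\in\mathbb Z$, and an angle $\hat\varphi$ with $e^{i\hat\varphi}|\mu\rangle=|\mu+1\rangle$. Let $r=\lceil C_0\log T\rceil$ for a large constant $C_0$. Each term $a$ is assigned a small rotor with $|\mu|\leq2r$ and a large rotor with $|\mu|\leq d$. Random product inputs, controlled by the momenta, make these rotors evolve approximately under
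\begin{align}
 G_t=\frac1\chi\sum_a\lambda_{t,a}S_a,\qquad
 S_a=\frac{\hat\mu_{a,\mathrm{small}}}{4r}+\frac{\hat\mu_{a,\mathrm{large}}}{2d},
 \label{eq:effective}
\end{align}
where $\chi=(k\ell)^2$. Fix $a$, and let $x_j$ be the sum of $\Delta\lambda_{t,a}/(2\chi)$ over the rounds in the $j$th unit of time. During this time the small rotor turns by $x_j/(2r)$ and the large one by $x_j/d$.

For integers $w\geq r$, we use the normalized wave functions
\begin{align}
 f_w(\varphi)\propto\cos^{2r}(\varphi/2)
 \left[\frac{\sin(w\varphi/2)}{\sin(\varphi/2)}\right]^2
 \label{eq:kernel}
\end{align}
on $(-\pi,\pi]$. They have angular width $\mathcal O(1/w)$ and momenta $|\mu|\leq2w$.

\subsection{Measuring the accumulated residual}

For a large constant $C_1$, set $w=\lfloor d/4\rfloor$ and
\begin{align}
 M_1=\left\lfloor\frac{d^2}{C_1\log T}\right\rfloor,\qquad
 M_2=\left\lfloor\frac{d^2}{C_1r^2\log T}\right\rfloor.
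\end{align}
Write $g_\mu$ for the momentum amplitudes of $f_w$. The large rotor starts in $f_w$, and the following steps are performed for all $a$ in parallel.
\begin{enumerate}
\item In each unit of time, start the small rotor in $f_r$ and measure its final angle $\alpha_j\in(-\pi,\pi]$. Set $\hat x_j=2r\alpha_j$ and turn the large rotor by $-\hat x_j/d$.
\item Every $M_1$ units of time, measure the large rotor with Kraus operators $f_r(\hat\varphi-y)$, $y\in(-\pi,\pi]$, and turn it by $-y$. Check that $|\mu|\leq d-2r$. If the check fails, abandon this term and output $\hat\lambda_a=0$.
\item After every $M_2$ executions of step 2, recenter the momentum using the instrument $A_v=\sum_\mu g_\mu|\mu\rangle\langle\mu+v|$, $v\in\mathbb Z$.
\end{enumerate}
At time $T$, measure the angle $y_\ast\in(-\pi,\pi]$ of the large rotor and output
\begin{align}
 \hat\lambda_a=\frac{2\chi}{T}\Big[\sum_j\hat x_j+d\Big(y_\ast+\sum y\Big)\Big],
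 \label{eq:estimator}
\end{align}
clipped to $[-1,1]$. The second sum runs over the outcomes of step 2.

The first sum in Eq.~\eqref{eq:estimator} is an ordinary sum of single-shot estimates, with variance of order $T$. The large rotor accumulates its error coherently. Since this error diffuses, step 2 is needed only about once in $d^2$ units of time. The momentum kicks from step 2 also diffuse, so step 3 is needed only about once in $d^2$ measurements. Apart from rare failures, only step 3 and the initial state add to the final error. This explains the fourth power in Eq.~\eqref{eq:upper}.

\section{Memory cost for many-body Hamiltonians}
\label{sec:cost}

The two theorems fix the order of the memory needed for every rate between the standard and Heisenberg limits.

\begin{corollary}
\label{cor:cost}
Fix $k$, $\ell$, $\gamma\in(0,\frac12]$, and a sufficiently large constant $A$. For a local Pauli Hamiltonian and $\Delta\leq K^{-2}T^{-5}$, let $m_\gamma$ be the least number of qubits that permits error $AT^{-1/2-\gamma}$. For all large $T$, uniformly in $K$,
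\begin{align}
 c_\gamma\leq\frac{m_\gamma}{K\log_2T}\leq\frac\gamma2+o(1),
\end{align}
where $c_\gamma>0$ and $c_{1/2}=1/55$.
\end{corollary}

For the lower bound, apply Theorem~\ref{thm:lower} with $\tau=1$ and choose $c_\gamma$ with $\xi(c_\gamma)<2\gamma$. For the upper bound, take $d=\lceil T^{\gamma/2}\log T\rceil$ in Theorem~\ref{thm:upper}. The smallest allowed $d$ attains the standard quantum limit with $\mathcal O(\log\log T)$ qubits per coefficient. The optimal error is thus $T^{-1/2+o(1)}$ throughout the range from this amount of memory to $o(\log T)$ qubits per coefficient.

Consider, for example, an open transverse-field Ising chain whose $K=2n-1$ couplings and fields are unknown. If they are constant, each can be estimated to $\mathcal O(1/T)$ at fixed confidence using only the $n$ qubits of the chain~\cite{htfs}. If they drift, every ancilla-free protocol has error at least
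\begin{align}
 T^{-1/2}\exp\!\left[-\mathcal O\big(\sqrt{\log T\,\log\log T}\big)\right].
\end{align}
With fast control, $(\frac12+o(1))n\log_2T$ qubits restore the Heisenberg rate. The factor $n$ is necessary, so a memory shared among the coefficients can save at most a constant factor.

\section{Discussion and conclusions}
\label{sec:discussion}

Drift does not change the scaling of classical shadows~\cite{zambrano}, but it does change that of Heisenberg-limited protocols. Without a quantum memory that grows logarithmically with the duration of the run, coherent control cannot improve on the exponent $1/2$. With such a memory and fast control, even a source that reacts to every earlier outcome can be averaged at the Heisenberg limit.

Our bounds do not determine the constant in this memory cost. For the Heisenberg rate it lies between $1/55$ and $1/4$. When $m/K$ is much smaller than $\log T$, Theorem~\ref{thm:lower} also leaves room for a larger reduction in variance than the factor of roughly $2^{4m/K}$ that our protocol achieves. Its proof uses the memory only through a mutual information, and a sharper result may have to use the dimension directly. Finally, we have not optimized the control rate in Theorem~\ref{thm:upper} or treated noise in the memory. Neither issue affects the lower bounds.

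\begin{thebibliography}{99}
\bibitem{huang2020} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{zambrano} L. Zambrano, Classical shadows for non-i.i.d.\ quantum sources, arXiv:2603.05137.
\bibitem{zambrano2} L. Zambrano, Quantum tomography for non-iid sources, arXiv:2602.22057.
\bibitem{higgins} B. L. Higgins, D. W. Berry, S. D. Bartlett, H. M. Wiseman, and G. J. Pryde, Nature \textbf{450}, 393 (2007).
\bibitem{htfs} H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, Phys. Rev. Lett. \textbf{130}, 200403 (2023).
\bibitem{rosenband} T. Rosenband and D. R. Leibrandt, Exponential scaling of clock stability with atom number, arXiv:1303.6357.
\bibitem{borregaard} J. Borregaard and A. S. S{\o}rensen, Phys. Rev. Lett. \textbf{111}, 090802 (2013).
\bibitem{direkci} S. Direkci, M. Endres, and T. Gefen, Extending the dynamic range in quantum frequency estimation with sequential weak measurements, arXiv:2509.01474.
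\bibitem{baker} T. J. Baker, S. N. Saadatmand, D. W. Berry, and H. M. Wiseman, Nat. Phys. \textbf{17}, 179 (2021).
\bibitem{koor} K. Koor and P. Rebentrost, Quantum sensing and Hamiltonian learning under stochastic parameter evolution, arXiv:2609.39908.
\bibitem{berry} D. W. Berry, M. J. W. Hall, and H. M. Wiseman, Stochastic Heisenberg limit: Optimal estimation of a fluctuating phase, arXiv:1306.1279.
\bibitem{fraas} M. Fraas, An analysis of the stationary operation of atomic clocks, arXiv:1303.6083.
\bibitem{stopwatch} Y. Yang, G. Chiribella, and M. Hayashi, Quantum stopwatch: How to store time in a quantum memory, arXiv:1703.05876.
\bibitem{rioul} O. Rioul, Yet another proof of the entropy power inequality, IEEE Trans. Inf. Theory \textbf{63}, 3595 (2017).
\bibitem{johnson} O. Johnson, A conditional entropy power inequality for dependent variables, arXiv:math/0111021.
\bibitem{madiman} M. Madiman, J. Melbourne, and C. Roberto, A quantitative entropy power inequality for dependent random vectors, arXiv:2512.19002.
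\bibitem{merlevede} F. Merlev\`ede, M. Peligrad, and E. Rio, Bernstein inequality and moderate deviations under strong mixing conditions, in \emph{High Dimensional Probability V} (IMS, 2009).
\bibitem{braverman} M. Braverman, S. Garg, and D. P. Woodruff, The coin problem with applications to data streams, in \emph{Proc. FOCS} (2020).
\bibitem{holevo} A. S. Holevo, Probl. Inf. Transm. \textbf{9}, 177 (1973).
\bibitem{lee} T. Lee, Z. Wei, and R. de Wolf, Some upper and lower bounds on PSD-rank, Math. Program. \textbf{162}, 495 (2017).
\bibitem{campbell} E. Campbell, Phys. Rev. Lett. \textbf{123}, 070503 (2019).
\end{thebibliography}

\appendix

\section{Notation and preliminaries}
\label{app:prelim}

Logarithms without a subscript are natural. We write $h$ for differential entropy and $I$ for mutual information. Sums over records become integrals when the outcomes are continuous, taken against a measure that does not depend on the signal.

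We use the chain rules for $h$ and $I$, and the fact that a Gaussian maximizes entropy at fixed covariance. We also use Holevo's bound: the outcome of any measurement on $m$ qubits has at most $m\log2$ of mutual information with a classical label encoded in them~\cite{holevo}.

\begin{lemma}
\label{lem:epi}
Let $X$ and $X'$ be bounded real random variables with finite joint entropy, and let $\kappa=I(X:X')$. Then
\begin{align}
 h(X+X')\geq\frac{h(X)+h(X')+\log2}{2}-\kappa-\sqrt{\frac\kappa2}.
 \label{eq:epi}
\end{align}
The same holds with all quantities conditioned on another random variable.
\end{lemma}

\noindent\textit{Proof.}
Add independent Gaussians of variance $s$ to $X$ and $X'$. This does not decrease their entropies or increase $\kappa$, and the entropy of the sum tends to $h(X+X')$ as $s\to0$. It therefore suffices to treat the smoothed variables, which have smooth positive densities.

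Following Ref.~\cite{rioul}, write $X=F_1(G_1)$ and $X'=F_2(G_2)$, with $F_i$ increasing and each $G_i$ standard Gaussian. Let $h_G=\frac12\log(2\pi e)$. Then $\E\log F_1'(G_1)=h(X)-h_G$, and similarly for $X'$. The pair has $h(G_1,G_2)=2h_G-\kappa$. If $\varrho=\E[G_1G_2]$, the Gaussian entropy bound gives
\begin{align}
 -\kappa\leq\tfrac12\log(1-\varrho^2),\qquad\text{so}\quad\varrho^2\leq2\kappa.
\end{align}
Set $U=(G_1+G_2)/\sqrt2$ and $V=(G_1-G_2)/\sqrt2$. Since $V$ has variance $1-\varrho$, we have $h(V)\leq h_G+|\varrho|/2$. Hence
\begin{align}
 h(U|V)\geq h_G-\kappa-\sqrt{\kappa/2}.
\end{align}
At fixed $V$, the variable $W=(X+X')/\sqrt2$ is an increasing function of $U$, with derivative $(F_1'+F_2')/2\geq\sqrt{F_1'F_2'}$. Thus
\begin{align}
 h(W)\geq h(W|V)\geq h(U|V)+\frac{h(X)+h(X')}2-h_G.
\end{align}
Adding $\frac12\log2$ proves Eq.~\eqref{eq:epi}. The conditional version follows by averaging and concavity of the square root.\hfill$\square$

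\section{Proof of Proposition~\ref{prop:rotations}}
\label{app:rotations}

Draw the angles independently and uniformly, and dilate all instruments. Up to a global phase, the final state is
\begin{align}
 \Psi(\theta)=\sum_{B\subseteq\{1,\ldots,N\}}\psi_B\,e^{i\sum_{t\in B}\theta_t},
\end{align}
with $\sum_B\|\psi_B\|^2=1$. The estimate of $\sum_t\sin\theta_t$ is the outcome of an observable $\hat S$, which we may take to be bounded. Its mean squared error is $\E\|(\hat S-\sum_t\sin\theta_t)\Psi(\theta)\|^2$.

For each $t$ and $B$, the function $\sin\theta_t\,\Psi(\theta)$ has a Fourier coefficient $\pm\psi_B/(2i)$ at a frequency whose $t$th entry is $2$ or $-1$ and whose other entries are $0$ or $1$. No other term, including $\hat S\Psi$, contributes at this frequency. Parseval's identity gives an error of at least $N/4$. Dividing by $N^2$ and fixing the worst sequence proves the proposition.\hfill$\square$

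\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Draw $x_{j,a}$, for $1\leq j\leq J$ and $1\leq a\leq K$, independently and uniformly from $[-1,1]$. Set $\lambda_{t,a}=x_{j,a}/\tau$ during the $j$th interval, and $\lambda_{t,a}=0$ after time $J\tau$. Then $T\bar\lambda_a=\sum_jx_{j,a}$. It suffices to prove the bounds on average over these trajectories.

\subsection{Two properties of the posterior}

First, each phase remains uncertain:
\begin{align}
 h(x_{j,a}\mid R,\text{ all other phases})\geq\log(2/3).
 \label{eq:local}
\end{align}
Fix the other phases, and let $P(c|x)$ be the probability of the record $c$ when $x_{j,a}=x$. This parameter enters $\tau/\Delta$ unitaries, each with derivative of norm at most $\Delta/\tau$. The final state therefore has derivative of trace norm at most $2$, so $\sum_c|\partial_xP(c|x)|\leq2$. For every $c$,
\begin{align}
 2\max_xP(c|x)\leq P(c|{-1})+P(c|1)+\int_{-1}^1|\partial_xP(c|x)|\,dx.
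\end{align}
It follows that $\sum_c\max_xP(c|x)\leq3$. Bounding the mutual information by the relative entropy to the distribution proportional to $\max_xP(c|x)$ gives $I(x:R)\leq\log3$. Since $h(x)=\log2$, this proves Eq.~\eqref{eq:local}.

Second, past and future share little information. Let $u$ collect all phases up to the $j$th interval and $v$ all later ones. Then
\begin{align}
 I(u:v\mid R)\leq m\log2.
 \label{eq:cut}
\end{align}
This is the relation between positive semidefinite rank and mutual information~\cite{lee}, applied at each record. For a fixed complete record $c$, we can write
\begin{align}
 P(c|u,v)=\tr[\sigma(u)E(v)].
\end{align}
Here $\sigma(u)$ is the unnormalized state of the $m$ qubits at time $j\tau$, and $E(v)\geq0$ is the effect of the remaining outcomes. Let $\pi$ denote the prior densities and $\bar E=\int\pi(v)E(v)\,dv$. To sample the posterior, draw $u$ with density proportional to $\pi(u)\tr[\sigma(u)\bar E]$ and prepare the state proportional to $\bar E^{1/2}\sigma(u)\bar E^{1/2}$. Then obtain $v$ from the POVM $\pi(v)\bar E^{-1/2}E(v)\bar E^{-1/2}$ on the support of $\bar E$. Holevo's bound gives Eq.~\eqref{eq:cut}.

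We now select one coefficient. Let $Y_a$ consist of $R$ and all phases with index less than $a$. By the chain rule,
\begin{align}
 \sum_aI(x_{\leq j,a}:x_{>j,a}\mid Y_a)\leq I(u:v\mid R).
\end{align}
Averaging over $j$, we find an index $a$ for which
\begin{align}
 \frac1J\sum_{j=1}^JI(x_{\leq j,a}:x_{>j,a}\mid Y_a)\leq I_0,
 \quad I_0=\frac{m\log2}K.
 \label{eq:average-cut}
\end{align}
Only Eqs.~\eqref{eq:local} and~\eqref{eq:average-cut} are used below.

\subsection{Growth of entropy across scales}

Take independent copies of $(x_{1,a},\ldots,x_{J,a},Y_a)$, one for each integer. Write their phases one after another, and shift the origin by an offset uniform in $\{0,\ldots,J-1\}$. Call the resulting sequence $(z_i)_{i\in\mathbb Z}$.

From now on, every entropy and information is also conditioned on the offset and on all copies of $Y_a$. These quantities are invariant under translations of $i$. Different copies remain independent, so a half-line below can always be replaced by its nearest $J$ entries. The two properties become
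\begin{align}
 h(z_1\mid z_i,\ i\neq1)\geq\log\tfrac23,\qquad
 I(z_{\leq0}:z_{>0})\leq I_0.
 \label{eq:stationary}
\end{align}
The first also ensures that all the entropies below are finite.

Define $F(g)=I(z_{\leq0}:z_{(0,g]})$. This function is nondecreasing, takes values in $[0,I_0]$, and satisfies, for $s\geq g$,
\begin{align}
 F(s)-F(g)=I(z_{\leq0}:z_{(g,s]}\mid z_{(0,g]}).
 \label{eq:increment}
\end{align}
Fix an integer $p\geq1$. Define block and gap lengths by
\begin{align}
 b_0=1,\qquad g_i=\lceil2^{-p}b_i\rceil,\qquad b_{i+1}=2b_i+g_i,
\end{align}
and the entropy at scale $i$ by
\begin{align}
 h_i=h\big(z_1+\cdots+z_{b_i}\bigm|z_{\leq0},\,z_{(b_i,b_i+g_i]}\big).
\end{align}
In particular, $h_0\geq\log(2/3)$.

To compare successive scales, abbreviate $b=b_i$, $g=g_i$, and $g'=g_{i+1}$. Divide the positive indices into four consecutive pieces of lengths $b$, $g$, $b$, and $g'$. Let $X$ and $X'$ be the sums over the first and third pieces. Let $Q$ and $Q'$ be the lists of entries in the second and fourth. With $Z=(z_{\leq0},Q,Q')$, conditioning on $Q$ gives
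\begin{align}
 h_{i+1}\geq h(X+X'\mid Z).
 \label{eq:condition-gap}
\end{align}
We bound the three quantities needed for Lemma~\ref{lem:epi}. Put
\begin{align}
 \kappa&=I(X:X'\mid Z),\notag\\
 e&=h_i-h(X|Z)=I(X:Q'\mid z_{\leq0},Q).
\end{align}
Both are nonnegative. The chain rule and Eq.~\eqref{eq:increment}, applied at the cut after index $b$, give
\begin{align}
 \kappa+e&=I(X:X',Q'\mid z_{\leq0},Q)\notag\\
 &\leq I(z_{\leq b}:z_{(b+g,\,2b+g+g']}\mid Q)\notag\\
 &=F(g+b+g')-F(g)=:\kappa_i.
\end{align}
For $X'$, we condition on the whole past of its block. The resulting entropy differs from $h_i$ only because $Q'$ has length $g'$ instead of $g$. Equation~\eqref{eq:increment} at the cut after index $2b+g$ gives
\begin{align}
 h(X'|Z)&\geq h(X'\mid z_{\leq b+g},Q')\notag\\
 &\geq h_i-[F(g')-F(g)].
\end{align}
Lemma~\ref{lem:epi} and Eq.~\eqref{eq:condition-gap} now yield
\begin{align}
 h_{i+1}\geq h_i&+\frac{\log2}2-\kappa_i-\sqrt{\frac{\kappa_i}2}\notag\\
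 &-\frac{F(g_{i+1})-F(g_i)}2.
 \label{eq:recursion}
\end{align}

The losses telescope. We have $g_i+b_i+g_{i+1}\leq5b_i$ and $g_{i+p+3}\geq8b_i$. Hence $\kappa_i\leq F(g_{i+p+3})-F(g_i)$, and
\begin{align}
 \sum_i\kappa_i\leq(p+3)I_0.
\end{align}
Summing Eq.~\eqref{eq:recursion} over $\nu$ scales and using the Cauchy--Schwarz inequality gives
\begin{align}
 h_\nu\geq\log\frac23+\frac{\nu\log2}2
 -\Big(p+\frac72\Big)I_0-\sqrt{\frac{\nu(p+3)I_0}2}.
 \label{eq:summed}
\end{align}

Choose the largest $\nu$ with $b_\nu\leq J$. Since $b_i\geq2^i$, we have $\nu\leq\log_2J$. Also $b_{i+1}+1\leq(2+2^{-p})(b_i+1)$, so $J<2(2+2^{-p})^{\nu+1}$. Using $\log(2+2^{-p})\leq(1+2^{-p})\log2$, we obtain
\begin{align}
 \nu\log2\geq(1-2^{-p})\log J-\log4.
 \label{eq:scales}
\end{align}

\subsection{From entropy to estimation error}

Let $S=z_1+\cdots+z_{b_\nu}$, and let $h_\ast$ be its entropy given all $z_i$ outside this block. The extra conditioning concerns only the future, so Eq.~\eqref{eq:stationary} gives $h_\ast\geq h_\nu-I_0$.

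Write $I_0=\beta\log J$, with $\beta=m/(K\log_2J)$. Insert Eq.~\eqref{eq:scales} and $\nu\leq\log_2J$ in Eq.~\eqref{eq:summed}, use $2/\log2<3$, and optimize over $p$. This gives
\begin{align}
 h_\ast\geq\frac{1-\xi(\beta)}2\log J-\log3.
 \label{eq:entropy-final}
\end{align}

The block meets at most two copies of the experiment. We can estimate $S$ by adding their estimates $T\hat\lambda_a$ and subtracting their known entries outside the block. The error is the sum of at most two errors of the protocol. If $\sigma^2$ is the prior average of $(T\hat\lambda_a-T\bar\lambda_a)^2$, then
\begin{align}
 h_\ast\leq\tfrac12\log(2\pi e\cdot4\sigma^2).
\end{align}
Thus $\sigma^2\geq J^{1-\xi}/(72\pi e)$, which implies Eq.~\eqref{eq:lower-mse}.

Under the second hypothesis of the theorem, $S$ lies in a known interval of length $4T\epsilon\geq1$, except with probability at most $2\delta$. It always lies in $[-J,J]$. Conditioning on whether the exception occurs gives
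\begin{align}
 h_\ast\leq\log2+\log(4T\epsilon)+2\delta\log(2J).
\end{align}
Together with Eq.~\eqref{eq:entropy-final} and $2^{2\delta}\leq2$, this proves Eq.~\eqref{eq:lower-prob}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We choose $C_0$, then $C_1$, then $C$ sufficiently large. In particular, $d\geq C_1r\log T$, $w\geq r$, $d\geq8r$, and $M_1,M_2\geq1$. The stated memory bound holds because $n\leq kK$.

Both $\hat\lambda_a$ and $\bar\lambda_a$ lie in $[-1,1]$. Changing their joint distribution by $\mathcal O(T^{-2})$ in total variation therefore changes the mean squared error by $\mathcal O(T^{-2})$. We make three such changes, which lead to a classical process.

\subsection{The effective Hamiltonian}

Join two terms if their supports overlap or both overlap a third term. Each term has fewer than $\chi=(k\ell)^2$ neighbors, so $\chi$ colors suffice to color this graph. No term then overlaps two terms of the same color.

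In each round, draw a uniformly random color, a random sign for each qubit, and a number $u_a$ uniform in $[-1,1]$ for each term of that color. Call these settings $\omega$. In the momentum basis, each $S_a$ has an eigenvalue $s_a\in[-1,1]$. Controlled on this basis, a unitary $W_\omega$ prepares the system from $|0\cdots0\rangle$ as follows.

For each term $a$ of the chosen color, put every qubit in its support in an eigenstate of the corresponding factor of $P_a$. Use the random signs for all but the last qubit. Choose the last sign so that $P_a=+1$ if $s_a>u_a$, and $P_a=-1$ otherwise. Put all remaining qubits in the $Z$ eigenstates given by their signs. After the evolution, apply $W_\omega^\dagger$, measure the system in the computational basis, record the outcome, and reset it.

Given the color, the average input is proportional to the product of $\mathds1+s_aP_a$ over the terms of that color. By the coloring, the expectation of a term $P_b$ in this state is $s_b$ if $b$ has the chosen color, and zero otherwise. Hence
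\begin{align}
 \E_\omega\langle0|W_\omega^\dagger H_tW_\omega|0\rangle=G_t,
\end{align}
with $G_t$ as in Eq.~\eqref{eq:effective}. Since $\|H_t\|,\|G_t\|\leq K$, a Taylor expansion gives
\begin{align}
 \big\|\E_\omega\langle0|W_\omega^\dagger e^{-i\Delta H_t}W_\omega|0\rangle-e^{-i\Delta G_t}\big\|\leq\Delta^2K^2.
 \label{eq:slice}
\end{align}

This is a randomized simulation of the kind used in Refs.~\cite{campbell,htfs}. Because the source sees the settings afterward, a bound on the averaged channel is not enough. We compare instead with an ideal process that applies $e^{-i\Delta G_t}$, draws $\omega$ without using it, and records the outcome $0$.

Fix the seed of the source, and dilate both processes so that their records are stored coherently. The evolution in a round is then an isometry $V$ or $V_{\mathrm{id}}$, controlled by the earlier record. Equation~\eqref{eq:slice} says that $\|V_{\mathrm{id}}^\dagger V-\mathds1\|\leq\Delta^2K^2$. All other operations are common to the two processes. The overlap of their states thus changes by at most $\Delta^2K^2$ per round, and by at most $T\Delta K^2\leq T^{-4}$ in total.

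The distributions of the complete records differ by at most $\sqrt2\,T^{-2}$. The record and seed determine both $\hat\lambda_a$ and $\bar\lambda_a$, so we may work with the ideal process. There, the rotors of different terms do not interact. We fix $a$ and regard the other terms as part of the source.

\subsection{The wave functions}

For any integer $w\geq r$, the function $f_w$ is a real, even trigonometric polynomial of degree at most $r+w-1<2w$. The squared ratio in Eq.~\eqref{eq:kernel} is at most $\min\{w^2,\pi^2/\varphi^2\}$. For $|\varphi|\leq1/w$, it is $\Omega(w^2)$ and the cosine factor is at least $3/4$. The square of the normalizing constant is therefore $\mathcal O(w^{-3})$.

It follows that a random angle $\zeta$ with density $f_w^2$ satisfies
\begin{gather}
 \E\zeta=0,\qquad\E\zeta^2=\mathcal O(w^{-2}),\notag\\
 \mathbb P(|\zeta|>\tfrac12)=\mathcal O\big(\cos^{4r}\tfrac14\big)\leq T^{-4},
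 \label{eq:kernel-bounds}
\end{gather}
where the last step uses the choice of $C_0$.

\subsection{Removing the momentum cutoff}

The check in step 2 ensures that the next measurement does not take the large rotor outside $|\mu|\leq d$. Compare the protocol with one that uses an infinite large rotor and makes no checks. We show that each omitted check would fail with probability at most $T^{-6}$.

Initially and after each use of step 3, the momentum satisfies $|\mu|\leq2w\leq d/2$. Rotations preserve its distribution, even if they depend on the record. Averaged over $y$, step 2 convolves this distribution with the momentum distribution of $f_r$, which is symmetric and supported on $[-2r,2r]$.

A check can thus fail only if a sum of at most $M_2$ independent such kicks exceeds $d/2-2r\geq d/4$ in absolute value. By Hoeffding's inequality, this has probability at most
\begin{align}
 2\exp\!\left(-\frac{d^2}{128\,r^2M_2}\right)\leq T^{-6}.
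\end{align}
There are at most $T$ checks. Inserting their projectors changes the dilated final state by at most $T\cdot T^{-3}$ in norm. We may therefore remove the cutoff and the checks.

\subsection{The accumulated error}

In step 1, the measured angle is $\alpha_j=x_j/(2r)+\eta_j$ modulo $2\pi$. The noise $\eta_j$ has density $f_r^2$, whatever the past and the value of $x_j$. Since $|x_j|\leq1/2$, the condition $|\eta_j|\leq1/2$ implies
\begin{align}
 \hat x_j=x_j+2r\eta_j.
 \label{eq:residual}
\end{align}
The net rotation of the large rotor in that unit of time is then $-2r\eta_j/d$. As our third change, we use this rotation and Eq.~\eqref{eq:residual} for every value of $\eta_j$. By Eq.~\eqref{eq:kernel-bounds}, the cost is at most $T^{-3}$ in total variation. The large rotor is now independent of the source.

Only its angle distribution matters for the estimate. Rotations translate this distribution, and an outcome $y$ in step 2 multiplies it by the likelihood $f_r(\varphi-y)^2$. The outcome of step 3 is never used, so we average over it. For every integer $q$,
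\begin{align}
 \sum_vA_v^\dagger e^{iq\hat\varphi}A_v
 =e^{iq\hat\varphi}\sum_\mu g_{\mu+q}g_\mu
 =e^{iq\hat\varphi}\,\E e^{iq\zeta},
\end{align}
where $\zeta$ has density $f_w^2$. Thus step 3 adds an independent copy of $\zeta$ to the angle.

The outcomes therefore have the same law as in the following classical process. A real variable $\theta$ starts at $\zeta_0$ and changes by $-2r\eta_j/d$ in each unit of time. Step 2 reports $y=\theta+\eta'$ modulo $2\pi$, with fresh noise $\eta'$ of density $f_r^2$, and subtracts $y$ from $\theta$. The $i$th use of step 3 adds $\zeta_i$. Finally, $y_\ast=\theta$ modulo $2\pi$.

The increments $-2r\eta_j/d$ are independent and centered. They have variance $\mathcal O(d^{-2})$ and magnitude at most $2\pi r/d$. By Bernstein's inequality and the choices of $M_1$ and $C_1$, a sum of at most $M_1$ of them exceeds $1/2$ in absolute value with probability at most $T^{-4}$.

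Consequently, except with probability $\mathcal O(T^{-3})$, every $\eta'$, every $\zeta_i$, and every sum of increments between successive measurements has magnitude at most $1/2$. On this event no reduction modulo $2\pi$ occurs. Indeed, by induction, each use of step 2 leaves $\theta=-\eta'$. The next reported angle is then a sum of at most four terms of magnitude $1/2$, and $2<\pi$.

Adding all changes of $\theta$ gives
\begin{align}
 y_\ast+\sum y=\sum_{i=0}^L\zeta_i-\frac{2r}d\sum_j\eta_j,
\end{align}
where $L\leq T/(M_1M_2)$ counts the uses of step 3. By Eq.~\eqref{eq:residual}, the $\eta_j$ cancel in Eq.~\eqref{eq:estimator}. Since $\bar\lambda_a=(2\chi/T)\sum_jx_j$, the estimate before clipping satisfies
\begin{align}
 \hat\lambda_a-\bar\lambda_a=\frac{2\chi d}T\sum_{i=0}^L\zeta_i.
\end{align}
The $\zeta_i$ are independent and centered, with variance $\mathcal O(d^{-2})$. Clipping does not increase the error, so
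\begin{align}
 \E(\hat\lambda_a-\bar\lambda_a)^2
 =\mathcal O\!\left(\frac{\chi^2}{T^2}\Big[1+\frac T{M_1M_2}\Big]\right).
\end{align}
Finally, $M_1M_2=\Omega(d^4/\log^4T)$, which proves Eq.~\eqref{eq:upper}.\hfill$\square$

\end{document}
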